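# Linked sequences in a multiobjective trust-region method: a short convergence proof for unmixed sequences and a counterexample for mixed ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms that approximate a Pareto front refine many points at once. They are often analyzed along linked sequences, in which each point is generated from the previous one. For their trust-region algorithm MOTR, Mohammadi and Custódio stated that the Pareto criticality measure tends to zero along every linked sequence. In this work, a short proof is given for twice continuously differentiable objectives that are bounded below and have bounded Hessians. It applies to every unmixed linked sequence, meaning one that does not contain infinitely many successful steps of both kinds used by the algorithm. This class includes all the sequences that the original proof treats, and the original assumption on model decrease is not needed. The key observation is that the squared criticality measure, minus a multiple of a merit value, never decreases. The restriction cannot be dropped. Along a mixed sequence the lower limit of the measure is still zero, but an example in one variable shows that the limit need not exist.

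**Keywords** Multiobjective optimization · Trust-region methods · Linked sequences · Pareto criticality · Global convergence

## 1 Introduction

When several objectives conflict, one usually wants a set of points that displays the trade-offs between them. The trust-region methods of [1, 10, 11] compute a single Pareto critical point. The algorithm MOTR of Mohammadi and Custódio [6] instead maintains a list of nondominated points. It improves the list by *extreme point steps*, which act on one objective, and by *scalarization steps*, which act on all of them. The main result of that paper [6, Theorem 3.1] states that the criticality measure $\omega$ of Fliege and Svaiter [4] tends to zero along every linked sequence, a notion due to Liuzzi, Lucidi, and Rinaldi [5].

The proof in [6] refers to single objective theory for the extreme point steps. For the scalarization steps it uses nine lemmas to reach $\liminf\omega=0$, and then two interlaced subsequences to pass to the limit. This is the classical pattern [2, Section 6.4], and recent general analyses still rely on it [8]. Curtis, Lubberts, and Robinson [3] obtain the limit directly, but for a method whose radius is tied to the gradient norm, which is not the case in MOTR.

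The argument closest to ours is that of Shultz, Schnabel, and Byrd [9] for one objective, presented also in [7, Theorem 4.6]. It follows the iterates until they leave a ball around a given iterate, and so bounds the remaining decrease of the objective from below in terms of the gradient norm at that iterate.

In the present work, we replace this estimate by an inequality between consecutive terms of the sequence,

$$\omega_k^2-C\psi_k\le\omega_{k+1}^2-C\psi_{k+1},$$

where $\omega_k$ is the criticality measure, $\psi_k$ is a convergent merit value, and $C$ is a constant. It shows at once that $\omega_k$ has a limit, so it only remains to rule out a positive one. There are no subsequences, exit times, or sums of step lengths, and both kinds of step are treated together. The only preparation is one lemma, whose first and last parts are the usual Cauchy decrease and small-radius estimates [2, 11]. The lemma also accounts for the nondominance test of the scalarization step, which is not examined in [6, Lemma 3.9]. No convergence result is quoted.

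We assume, as in [6], that the objectives are twice continuously differentiable and bounded below, with bounded Hessians. We also require the sequence to be *unmixed*: it must not contain infinitely many successful steps of both kinds. The proof in [6] treats sequences that are a single objective run for one component, and sequences that eventually consist of scalarization steps [6, Remarks 3.1 and 3.2]. Both types are unmixed, so for these sequences we prove the theorem in full. Its wording, however, also admits mixed sequences. We do not prove it for those, because for them it is false. We give a counterexample, and show that $\liminf\omega=0$ still holds.

Section 2 recalls the algorithm and Section 3 contains the proof. The counterexample is in Section 4, and Section 5 concludes.

## 2 Algorithm description

The problem is to minimize $F=(f_1,\dots,f_q)$ over $\mathbb R^n$, with $q\ge2$. Norms are Euclidean. A point $x$ *dominates* $y$ if $F(x)\le F(y)$ componentwise and $F(x)\ne F(y)$.

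MOTR stores a finite list $L$ whose points do not dominate one another. An *entry* of the list consists of a point and $q+1$ radii, $\Delta_{ep}(1),\dots,\Delta_{ep}(q)$ and $\Delta_{sc}$. Entries are deleted only when a point that dominates them is inserted. As in [6, Section 3], there is no stopping criterion and the minimum radii are zero.

Both kinds of step are instances of Algorithm 1. An extreme point step for $f_i$ has $J=\{i\}$ and $\Delta=\Delta_{ep}(i)$. A scalarization step has $J=\{1,\dots,q\}$ and $\Delta=\Delta_{sc}$. We write $\phi_J=\max_{l\in J}f_l$, and simply $\phi$ when $J=\{1,\dots,q\}$. The parameters satisfy $0<\mu_1<1<\mu_2$ and $0<\eta^1\le\eta^2<1$, where $\eta^1$ and $\eta^2$ may depend on the kind of step.

**Algorithm 1. One step, centered at an entry with point $x$**

1. Let $m_l$ be the second order Taylor polynomial of $f_l$ at $x$. Compute
$$x^+\in\operatorname*{arg\,min}_{\|y-x\|\le\Delta}\ \max_{l\in J}\,\big(m_l(y)-f_l(x)\big).\tag{1}$$
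2. Set $\mathrm{pred}=\phi_J(x)-\max_{l\in J}m_l(x^+)$ and $\rho=(\phi_J(x)-\phi_J(x^+))/\mathrm{pred}$, with $\rho=0$ if $\mathrm{pred}=0$.
3. The step is *successful* if $\rho\ge\eta^1$ and, in a scalarization step, no point of $L$ dominates $x^+$. In that case, insert $x^+$ with the radii of the center, multiplying $\Delta$ by $\mu_2$ if $\rho\ge\eta^2$, and delete the dominated entries. Otherwise, multiply the radius $\Delta$ of the center by $\mu_1$.

A step with radius zero does nothing and is disregarded. Iterations are numbered from zero, and each consists of at most $q$ steps, whose centers are chosen as follows.

### 2.1 Extreme point step

At even iterations, for $i=1,\dots,q$, the center is an entry that minimizes $f_i$ over $L$, with ties resolved in favor of the largest $\Delta_{ep}(i)$. The radius $\Delta_{ep}(i)$ of every other entry is set to zero. After a successful step, the same is done to the old center.

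### 2.2 Scalarization step

At odd iterations, for $i=1,\dots,q$, the center is the only entry if $L$ has just one. Otherwise $L$ is sorted by $f_i$, and the pairs of consecutive points are scanned by decreasing gap in $f_i$. The center is the first midpoint of such a pair that either belongs to $L$ or is not dominated by a point of $L$. In the latter case it is first inserted with default radii, and the dominated entries are deleted. If no midpoint qualifies, no step is taken. An old center that survives a successful step receives the same $\Delta_{sc}$ as the new entry.

## 3 Convergence analysis

Criticality is measured by

$$\omega(x)=\max_{\|d\|\le1}\ \min_{1\le l\le q}\big(-\nabla f_l(x)^\top d\big)\ \ge 0 .$$

This quantity vanishes exactly when the objectives have no common descent direction at $x$, that is, when $x$ is Pareto critical [4].

**Definition 3.1** A *linked sequence* is an infinite sequence of entries, with points $x^0,x^1,\dots$, in which entry $k+1$ is the outcome of a step centered at entry $k$, called step $k$. The outcome is the new entry if the step is successful, and the center with its reduced radius otherwise. Between these steps the entry is unchanged, except that extreme point radii may be set to zero.

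The sequence is *mixed* if it contains infinitely many successful extreme point steps and infinitely many successful scalarization steps. Otherwise it is *unmixed*.

This spells out the relation "generated from" of [6, Definition 3.1] as it is used in the proofs there. We count steps rather than iterations. Counting iterations instead selects a subsequence, which does not affect Theorem 3.1.

**Assumption 3.1** Each $f_l$ is twice continuously differentiable and bounded below. There is $\kappa>0$ such that $\|\nabla^2f_l(x)\|\le\kappa$ for all $x$ and $l$.

Let $\eta$ and $\bar\eta$ be the smaller and the larger of the two acceptance thresholds $\eta^1$, and put

$$c=\frac{1-\bar\eta}{2\kappa},\qquad C=\frac{4\kappa}{\eta}.$$

**Lemma 3.2** *Let Assumption 3.1 hold. For a step of either kind, with center $x$ and radius $\Delta>0$, write $\omega=\omega(x)$ and $\alpha=\min\{\Delta,\omega/\kappa\}$. Then:*

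*(a) $\mathrm{pred}\ge\frac12\omega\alpha$;*

*(b) $\omega(x^+)^2\ge\omega^2-2\kappa\omega\alpha$;*

*(c) the step is successful if $\Delta\le c\,\omega$.*

*Proof* Choose $d$ with $\|d\|\le1$ and $\nabla f_l(x)^\top d\le-\omega$ for all $l$.

(a) The point $x+\alpha d$ is feasible in (1), and $m_l(x+\alpha d)-f_l(x)\le-\omega\alpha+\frac12\kappa\alpha^2\le-\frac12\omega\alpha$. Hence

$$m_l(x^+)\le f_l(x)-\tfrac12\omega\alpha\qquad(l\in J).\tag{2}$$

Taking the maximum over $J$ gives (a).

(b) The gradients are $\kappa$-Lipschitz, so $-\nabla f_l(x^+)^\top d\ge\omega-\kappa\Delta$ for all $l$. Thus $\omega(x^+)\ge\max\{\omega-\kappa\Delta,0\}=\omega-\kappa\alpha$. Squaring gives (b).

(c) Here $\omega>0$ and $\alpha=\Delta$. By Taylor's theorem,

$$f_l(x^+)-m_l(x^+)\le\kappa\Delta^2\le(1-\bar\eta)\tfrac12\omega\alpha .\tag{3}$$

With (a), this gives $\phi_J(x)-\phi_J(x^+)\ge\mathrm{pred}-(1-\bar\eta)\,\mathrm{pred}$, so $\rho\ge\bar\eta$. With (2), it gives $f_l(x^+)<f_l(x)$ for $l\in J$. In a scalarization step, a point dominating $x^+$ would therefore dominate $x$, and $L$ contains no such point. □

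Part (a) shows that the model decrease required in [6, Assumption 3.2] always holds, with constant $1/2$. We can now prove the main result.

**Theorem 3.1** *Under Assumption 3.1, every unmixed linked sequence generated by MOTR satisfies*

$$\lim_{k\to\infty}\omega(x^k)=0 .$$

*Proof* Let $\omega_k,\Delta_k,\alpha_k$ be the quantities of Lemma 3.2 at step $k$. After discarding finitely many terms, all successful steps are of one kind. Define

$$\psi_k=\phi(x^k)\qquad\text{or}\qquad\psi_k=\sum_{i=1}^q\min_{y\in L}f_i(y),$$

according as they are scalarization or extreme point steps. In the second formula, $L$ is the list when step $k$ begins.

In both cases $\psi_k$ is bounded below and nonincreasing, and

$$\psi_k-\psi_{k+1}\ge\tfrac{\eta}{2}\,\omega_k\alpha_k\qquad\text{if step $k$ is successful.}\tag{4}$$

In the first case, this follows from $\rho\ge\eta$ and Lemma 3.2(a), since unsuccessful steps do not move the point. In the second case, none of the $q$ minima ever increases, because only dominated points are deleted. A successful step for $f_i$ starts at a minimizer of $f_i$ over $L$, so it lowers that minimum by $f_i(x^k)-f_i(x^{k+1})\ge\eta\,\mathrm{pred}$, and Lemma 3.2(a) applies again.

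By Lemma 3.2(b) and (4),

$$\omega_k^2-\omega_{k+1}^2\le C(\psi_k-\psi_{k+1})\tag{5}$$

at successful steps. At unsuccessful steps (5) holds because its left side is zero. So $\omega_k^2-C\psi_k$ is nondecreasing. Since $\psi_k$ converges, $\omega_k$ has a limit in $[0,+\infty]$.

Suppose the limit is not zero, so that $\omega_k\ge\varepsilon>0$ for $k\ge k_0$. By Lemma 3.2(c), a step then reduces a radius only if that radius exceeds $c\varepsilon$. A radius that has been set to zero is never used again. Hence

$$\Delta_k\ge\delta\qquad(k\ge k_0),\tag{6}$$

where $\delta>0$ is the least of $\mu_1c\varepsilon$ and the positive radii of entry $k_0$. By (4), each successful step from $k_0$ on lowers $\psi_k$ by at least $\frac\eta2\varepsilon\min\{\delta,\varepsilon/\kappa\}$, so there are only finitely many of them. After the last one, every step multiplies one of the $q+1$ radii by $\mu_1$, and no radius grows. This contradicts (6). □

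**Remark 3.1** Summing (5) now gives the estimate $\omega(x^k)^2\le C\,(\psi_k-\lim_j\psi_j)$ on the tail considered in the proof.

**Remark 3.2** The optimality of $x^+$ is used only through (2). Inexact solutions of (1) are therefore allowed if they satisfy (2) with a fixed $\gamma\in(0,\frac12]$ in place of $\frac12$. The constants become $c=\gamma(1-\bar\eta)/\kappa$ and $C=2\kappa/(\gamma\eta)$.

**Remark 3.3** If the sequence has infinitely many successful steps, the contradiction is reached before the last two sentences of the proof. The radii may then also be allowed to grow between steps. This can happen to a center that survives a successful scalarization step which the sequence does not follow.

For mixed sequences a weaker conclusion remains.

**Corollary 3.3** *Under Assumption 3.1, every linked sequence generated by MOTR satisfies $\liminf_{k\to\infty}\omega(x^k)=0$.*

*Proof* Otherwise $\omega_k\ge\varepsilon>0$ for large $k$, and (6) holds, since its derivation did not use that the sequence is unmixed. The sum $\sum_i\min_{y\in L}f_i(y)$ never increases and is bounded below. As in (4), it falls by a fixed positive amount at each sufficiently late successful extreme point step of the sequence. There are thus finitely many such steps, so the sequence is unmixed, and Theorem 3.1 gives a contradiction. □

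## 4 A mixed sequence that does not approach criticality

This section is not needed for Theorem 3.1. It shows that the word "unmixed" cannot be removed. The idea is to let each extreme point step undo the decrease of $\phi$ achieved by the preceding scalarization step. Yuan [12] gave a one-dimensional example with a similar outcome for a single objective method, where the cause is a zero acceptance threshold.

**Proposition 4.1** *Suppose that $\eta^1\le\frac12<\eta^2$ for both kinds of step, as in the experiments of [6]. There are functions $f_1,f_2:\mathbb R\to\mathbb R$ satisfying Assumption 3.1 and having no common minimizer, and an initial list, for which MOTR generates a linked sequence with $\omega(x^k)=2$ for every odd $k$.*

*Proof* We prescribe values $v_l$ and slopes $g_l$ at the following integer nodes.

| Node $z$ | $v_1(z)$ | $v_2(z)$ | $g_1(z)$ | $g_2(z)$ |
|---|---|---|---|---|
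| $a_j=4j-1$, $j\ge1$ | $2\cdot4^{-j}$ | $5$ | $-2\cdot4^{-j}$ | $0$ |
| $u_j=4j$, $j\ge1$ | $4^{-j}$ | $8$ | $-2$ | $-2$ |
| $b_j=4j+2$, $j\ge0$ | $2-2^{-j}$ | $2^{-j}$ | $0$ | $-2^{-j-2}$ |

Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $(-\frac12,\frac12)$. Set

$$f_l(x)=9+\sum_z\beta(x-z)\,\big(v_l(z)-9+g_l(z)(x-z)\big).$$

The summands have disjoint supports and the data are bounded, so Assumption 3.1 holds. At each node, the Taylor models are affine with the prescribed values and slopes. At each half-integer $F=(9,9)$, so half-integers are dominated by every node.

The function $f_1$ takes negative values, but only within distance $\frac12$ of the nodes $u_j$, where $f_2\ge7>f_2(b_0)$. Hence there is no common minimizer.

Start from the list $\{a_1,b_0\}$, giving both entries $\Delta_{ep}=(1,4)$ and $\Delta_{sc}=3$. We claim that, for every $j\ge1$, iteration $2j-2$ starts from the list

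$$\{a_j,b_0,\dots,b_{j-1}\},$$

where $a_j$ has $\Delta_{ep}(1)=1$ and $\Delta_{sc}=3$, and $b_{j-1}$ has $\Delta_{ep}(2)=4$. This holds for $j=1$; assume it for some $j$. Every step below has $\rho=\frac12$, so new entries inherit their radii unchanged.

*Iteration $2j-2$.* The step for $f_1$ is centered at $a_j$ and leads to $a_j+1=u_j$. The predicted and actual decreases are $2\cdot4^{-j}$ and $4^{-j}$. The step for $f_2$ is centered at $b_{j-1}$ and leads to $b_{j-1}+4=b_j$. The predicted and actual decreases are $2^{1-j}$ and $2^{-j}$. Both steps succeed, and the list becomes

$$u_j,\ a_j,\ b_0,\ \dots,\ b_j,$$

in order of increasing $f_1$ and decreasing $f_2$.

*Iteration $2j-1$.* For $i=1$, the midpoints of consecutive points are two half-integers and the points $(b_{m-1}+b_m)/2=u_m$, for $1\le m\le j$. All of them are dominated except $u_j$, which is in the list and becomes the center. Both models have slope $-2$, so the trial point is $u_j+3=a_{j+1}$. The predicted decrease of $\phi$ is $6$ and the actual decrease is $8-5=3$. The point $a_{j+1}$ has a smaller value of $f_1$ than every point of the list, so it is accepted. It dominates exactly $u_j$ and $a_j$, which are deleted.

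For $i=2$, the midpoints are one half-integer and $u_1,\dots,u_j$. All are dominated by $a_{j+1}$, so no step is taken. This proves the claim for $j+1$.

Thus $a_1,u_1,a_2,u_2,\dots$ is a linked sequence, and $\omega(u_j)=2$ for all $j$. □

Each term of this sequence is generated from the previous one in the very next iteration, so the sequence meets [6, Definition 3.1] literally. Both assumptions of [6, Theorem 3.1] hold, the second by Lemma 3.2(a). Since $\Delta_{ep}(1)$ stays positive, the sequence falls under [6, Remark 3.1], where it would be identified with a single objective run for $f_1$. The intervening scalarization steps invalidate that identification. The sequence is unbounded, and we make no claim about bounded mixed sequences beyond Corollary 3.3.

## 5 Conclusions

For objectives that are twice continuously differentiable and bounded below, with bounded Hessians, the criticality measure tends to zero along every unmixed linked sequence of MOTR. The proof needs one lemma about a single step and the monotonicity of $\omega_k^2-C\psi_k$. It covers all the sequences treated by the original analysis, without the model decrease assumption and without appeal to single objective theory. Along mixed sequences the lower limit of the measure is zero, but the limit can fail to exist.
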